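\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\parskip\smallskipamount

\title{Scheduling of energy storage: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  When a shortfall of electricity is to be covered by stores of
  differing energy and power, unserved energy is minimised by drawing
  first on those stores which could run for longest.  The minimum is
  the largest gap between the energy-power transforms of the demand
  and of the stores.  We derive both statements at once from a single
  energy balance, for any measurable demand and any finite or infinite
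  horizon.  The same idea gives short proofs of known conditions under
  which nothing is gained by letting the stores charge one another.
\end{abstract}

\section{Introduction and model}
\label{sec:intro}

Electricity systems which depend on wind and sun increasingly call on
storage to cover shortfalls in generation.  The operator must then
decide which stores to use first, and a poor decision may leave the
remaining energy in too few stores for it to be released fast enough.
The right rule is to serve as much demand as possible at each instant,
giving priority to the stores which would last longest at full power.
This rule was found by Evans, Tindemans and Angeli
\cite{ETA-pscc,ETA-tops} and by Cruise and Zachary~\cite{CZ}, and is
traced in~\cite{ZTECA} to work of Nash and Weber~\cite{NW} on
reservoirs.  See also \cite{NNPV} for an analogous rule for flexible
loads and \cite{Hanser} for a recent application.  The demands which
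can be met in full are characterised in \cite{ETA-tosg,CZ}, and a
formula for the least unserved energy is given in~\cite{ETA-tops}.
Zachary, Tindemans, Evans, Cruise and Angeli~\cite{ZTECA} combine these
results in one theorem, on which the rest of their paper is built.

The present paper gives a simpler proof of that theorem.  We stack the
stores along the power axis, cut the stack at an arbitrary height, and
account for the energy supplied from either side of the cut.  Each cut
gives a lower bound on the unserved energy of every policy, and the
above rule attains one of these bounds.  The formula and the optimality
of the rule thus come from the same line.

The model is that of~\cite{ZTECA}.  There is a set $S=\{1,\dots,n\}$ of
stores, and store~$i$ has finite \emph{capacity} $\overline E_i$,
maximum output rate $P_i>0$ and maximum input rate $P'_i\ge0$.  A
\emph{policy} consists of measurable rates $r_i(t)\in[-P'_i,P_i]$,
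positive for discharging, such that the stored energies
\begin{equation}
  \label{eq:level}
  E_i(t)=E_i(0)-\int_0^t r_i(u)\,du
\end{equation}
remain in $[0,\overline E_i]$.  We are given the initial energies
$E_i(0)$, a measurable \emph{demand process} $d(t)\ge0$ and a horizon
$T\le\infty$.  Writing $z^+=\max(z,0)$, we seek to minimise the
\emph{unserved energy}
\begin{equation}
  \label{eq:U}
  U=\int_0^T\Bigl(d(t)-\sum_{i\in S}r_i(t)\Bigr)^+dt,
\end{equation}
which we allow to be infinite.

In Section~\ref{sec:pure} the stores may only discharge.  We prove the
theorem and compare the proof with its predecessors.  In
Section~\ref{sec:cross} the stores may also charge one another, and we
show that the same cut yields the results of~\cite{ZTECA} for that
case.  No result from the storage literature is assumed in either
section.

\section{Pure discharge model}
\label{sec:pure}

Throughout this section policies are required to satisfy
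\begin{equation}
  \label{eq:pure}
  0\le r_i(t)\le P_i \quad (i\in S),
  \qquad
  \sum_{i\in S}r_i(t)\le d(t),
  \qquad t\ge0.
\end{equation}
Each $E_i(t)$ is then weakly decreasing, and $E_i(\infty)$ denotes its
limit.  The \emph{discharge-duration} of store~$i$ is
$x_i(t)=E_i(t)/P_i$.  If all stores were run at full power until empty,
their output at time~$u$ would be the \emph{burst-power profile}
\begin{displaymath}
  s(u)=\sum_{i\colon x_i(0)\ge u}P_i .
\end{displaymath}
The \emph{energy-power transforms}~\cite{ETA-tosg} of the stores and of
the demand are
\begin{displaymath}
  e_s(p)=\int_0^\infty(s(u)-p)^+\,du,
  \qquad
  e_d(p)=\int_0^T(d(t)-p)^+\,dt,
  \qquad p\ge0.
\end{displaymath}
(These are written $e_s^0(p)$ and $e_d^{0,T}(p)$ in~\cite{ZTECA}.)

The \emph{greedy greatest-discharge-duration-first} (GGDDF) policy acts
as follows at each time~$t$.  The nonempty stores are divided into
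groups of equal discharge-duration, and the demand $d(t)$ is offered to
these groups in turn, greatest duration first.  Each group serves as
much of what is left as its total power allows, all its members running
at the same fraction of their maximum rates.  Empty stores are idle.
(To construct this policy, hold the groups and their order fixed, so
that the rates are continuous functions of $d(t)$, until two groups
reach the same duration or one empties; then regroup.  The number of
groups falls each time, so there are at most $n$ regroupings.)

The following is Theorem~2.1 of~\cite{ZTECA}.  In the second paragraph
of its proof we separate the stores which finish empty from those which
do not.  That idea, and the order-preserving property behind it, are
due to \cite{ETA-pscc,ETA-tops,CZ}.

\begin{theorem}
  \label{thm:main}
  For any demand process, any initial energies and any $T\le\infty$,
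  the GGDDF policy minimises the unserved energy~\eqref{eq:U}, and the
  minimum is
  \begin{equation}
    \label{eq:gap}
    \max_{p\ge0}\bigl(e_d(p)-e_s(p)\bigr).
  \end{equation}
\end{theorem}

\begin{figure}[!ht]
  \centering
  \begin{tikzpicture}[scale=0.95]
    \fill[gray!25] (0,1.5) rectangle (4,2.2);
    \fill[gray!25] (0,2.2) rectangle (2,3);
    \draw (0,0) rectangle (6,1);
    \draw (0,1) rectangle (4,2.2);
    \draw (0,2.2) rectangle (2,3);
    \draw[->] (0,0) -- (7,0) node[right] {$u$};
    \draw[->] (0,0) -- (0,3.5) node[above] {$s(u)$};
    \draw[dashed] (0,1.5) -- (7,1.5) node[right] {$p$};
    \node[left] at (0,1) {$p_1$};
    \node[left] at (0,2.2) {$p_2$};
    \node[left] at (0,3) {$p_3$};
    \node[below] at (2,0) {$x_3(0)$};
    \node[below] at (4,0) {$x_2(0)$};
    \node[below] at (6,0) {$x_1(0)$};
    \node at (3,0.5) {$w_1=0$};
    \node at (2,1.85) {$0<w_2<1$};
    \node at (1,2.6) {$w_3=1$};
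  \end{tikzpicture}
  \caption{Three stores, cut at height~$p$.  The shaded area is
    $e_s(p)$.}
  \label{fig:cut}
\end{figure}

\begin{proof}
  Number the stores so that $x_1(0)\ge\dots\ge x_n(0)$, and put
  $p_i=P_1+\dots+P_i$, with $p_0=0$.  The region under the graph of~$s$
  is the stack of rectangles $[0,x_i(0)]\times[p_{i-1},p_i]$, whose
  areas are $E_i(0)$ (Figure~\ref{fig:cut}).  Given $p\ge0$, let $w_i$
  be the fraction of the interval $[p_{i-1},p_i]$ which lies above~$p$.
  Measuring the area of the stack above~$p$, and its height below~$p$,
  we have
  \begin{equation}
    \label{eq:cut}
    \sum_i w_iE_i(0)=e_s(p),
    \qquad
    \sum_i(1-w_i)P_i\le p.
  \end{equation}
  Under any policy the output from below the cut,
  $b(t)=\sum_i(1-w_i)r_i(t)$, is therefore at most $\min(d(t),p)$.
  Integrating the identity $(d-\sum_ir_i)+\sum_iw_ir_i=d-b$ gives
  \begin{equation}
    \label{eq:balance}
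    U+e_s(p)
    \;=\;\int_0^T\bigl(d(t)-b(t)\bigr)\,dt+\sum_iw_iE_i(T)
    \;\ge\;e_d(p).
  \end{equation}
  It remains only to find one $p$ for which the GGDDF policy gives
  equality.

  Under that policy $x_i$ falls at least as fast as $x_j$ whenever
  $x_i>x_j$.  The Lipschitz function $(x_i-x_j)^+$ thus has nonpositive
  derivative almost everywhere, and never increases.  Hence a store
  which is nonempty at~$T$ has, at every earlier time, a
  discharge-duration which is positive and strictly greater than that
  of any store which is empty at~$T$.  The stores nonempty at~$T$ are
  therefore $1,\dots,k$, for some $k\ge0$, and since the demand is
  always offered to them first their total output is $\min(d(t),p_k)$.
  Take $p=p_k$, so that $w_i=0$ for $i\le k$ and $w_i=1$ for $i>k$.
  Then $b(t)=\min(d(t),p)$ and $\sum_iw_iE_i(T)=0$, and equality holds
  in~\eqref{eq:balance}.
\end{proof}

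All the terms in~\eqref{eq:balance} are nonnegative and $e_s(p)$ is
finite, so the proof applies as it stands to an infinite horizon or an
infinite total demand.

The expression~\eqref{eq:gap} vanishes exactly when $e_d\le e_s$.
Further, the GGDDF policy uses no knowledge of future demand and is
optimal for each demand process separately.  We thus recover the
following results of \cite{ETA-tosg,ETA-tops,CZ}.

\begin{corollary}
  The demand can be fully served on $[0,T]$, in the sense that $U=0$,
  if and only if $e_d(p)\le e_s(p)$ for all $p\ge0$.  When the demand
  is random, the GGDDF policy minimises the mean and every quantile
  of~$U$.
\end{corollary}

\begin{remark}
  \label{rem:compare}
  The proof in~\cite{ZTECA} has three stages.  It first evaluates $U$
  under the GGDDF policy, by differentiating the transform of the
  residual energies in time, following its breakpoints and
  interpolating between them.  It then proves a necessary condition for
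  full service, using the level sets of the demand.  Finally it applies
  these two results to the demand served by an optimal policy.  In the
  proof above the transform of the stores is needed only at time~$0$,
  and the last two stages disappear because \eqref{eq:balance} holds
  for every policy.

  The closest earlier arguments are those of \cite[Theorem~2]{CZ} and
  \cite[Theorem~V.1]{ETA-tops}, which prove optimality by dividing the
  stores into two sets.  For optimality alone the argument of~\cite{CZ}
  is already very short, and we do not claim to improve on it.  Both
  papers, however, reach the quantitative results by further arguments.
  In~\cite{CZ} the criterion for full service, which is the case $U=0$
  of the formula, is obtained through the decreasing rearrangement of
  the demand.  In \cite[Lemma~V.5 and Theorem~V.6]{ETA-tops} the
  formula is treated by way of an auxiliary capped demand, building
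  on~\cite{ETA-tosg}.  Allowing the division to be made at any height,
  even through the middle of a store, makes these further arguments
  unnecessary, since the bounds which result are exactly the terms
  of~\eqref{eq:gap}.  In the standard language of linear programming,
  the $w_i$ are multipliers for the energy constraints and
  \eqref{eq:balance} is weak duality.
\end{remark}

\begin{example}
  Take two stores with $P_1=P_2=1$, $E_1(0)=4$ and $E_2(0)=1$.  Let
  $T=2$, with $d(t)=3$ on $[0,1]$ and $d(t)=2$ on $(1,2]$.  The cut at
  $p=0$ compares total energies and gives $U\ge0$, while that at $p=2$
  takes account only of total power and gives $U\ge1$.  The GGDDF
  policy empties only store~$2$, so the proof selects $p=1$.  This
  gives $U\ge3-1=2$, and the policy does leave one unit unserved in
  each of the two periods.
\end{example}

\section{Cross-charging of stores}
\label{sec:cross}

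We now allow negative rates.  Store~$i$ has a round-trip efficiency
$\eta_i\in(0,1]$, and \eqref{eq:pure} is replaced by the requirement
that the net output $\sum_i\bigl(r_i^+-(-r_i)^+/\eta_i\bigr)$ lie
between $0$ and~$d$.  The net output is at most $\sum_ir_i$, so any
lower bound for~\eqref{eq:U} also bounds the shortfall in net output.

Suppose that $T<\infty$ and that $d$ is \emph{unimodal} on $[0,T]$,
that is, weakly increasing and then weakly decreasing (either phase may
be absent).  Then each set $I_p=\{t\in[0,T]\colon d(t)>p\}$ is an
interval or is empty.  For energies $v_i\ge0$, let $e_v$ be the
transform which the stores would have if their initial energies were
the~$v_i$.  As in~\eqref{eq:cut}, there are weights $w_i\in[0,1]$ with
$\sum_iw_iv_i=e_v(p)$ and $\sum_i(1-w_i)P_i\le p$.  Whatever the signs
of the rates, we then have $(d-\sum_ir_i)^+\ge d-p-\sum_iw_ir_i$.
Integrating over~$I_p$ shows that
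\begin{equation}
  \label{eq:cross}
  U\ge e_d(p)-e_v(p)
  \qquad\text{provided that}\qquad
  \int_{I_p}r_i(t)\,dt\le v_i\quad\text{for all $i$.}
\end{equation}
The last integral is the net fall in $E_i$ across~$I_p$.  We may
therefore always take $v_i=\overline E_i$, and we may take $v_i=E_i(0)$
if $I_p$ is empty or begins at time~$0$.

The next theorem and its corollary contain Theorems~3.1--3.3 and
Corollaries~3.1--3.2 of~\cite{ZTECA}.  The proofs given there involve a
reversal of time and space, a comparison with lossless stores and an
extension to negative times, all of which \eqref{eq:cross} replaces.

\begin{theorem}
  \label{thm:cross}
  The GGDDF policy minimises~\eqref{eq:U} among all policies, including
  those with cross-charging, in each of the following cases:
  \begin{enumerate}
  \item[(a)] $d$ is weakly decreasing on $[0,T]$;
  \item[(b)] $d$ is unimodal on $[0,T]$ and every store starts full;
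  \item[(c)] $d$ is weakly increasing on $[0,T]$ and $d(0)\ge\kappa$,
    where $\kappa$ is the total power of the stores with
    $\overline E_i/P_i>u_0$, and $u_0$ is the least $x_i(0)$ among the
    stores which do not start full ($u_0=\infty$ if there are none).
  \end{enumerate}
\end{theorem}

\begin{proof}
  Each hypothesis is inherited by shorter horizons, so by monotone
  convergence we may take $T<\infty$.  By Theorem~\ref{thm:main} it is
  enough to show that $U\ge e_d(p)-e_s(p)$ for every policy and
  every~$p$.  In case~(a), in case~(b), and in case~(c) with $p<\kappa$
  (when $I_p=[0,T]$), this is \eqref{eq:cross} with $v_i=E_i(0)$.  In
  case~(c) with $p\ge\kappa$, take $v_i=\overline E_i$.  The
  burst-power profiles of the full and of the actual stores agree for
  $u\le u_0$, and both are at most~$\kappa$ for $u>u_0$.  Hence
  $e_v(p)=e_s(p)$, and \eqref{eq:cross} again gives the result.
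\end{proof}

\begin{corollary}
  Let $T<\infty$, let $d$ be weakly increasing on $[0,T]$ and let every
  store start full.  If some policy fully serves the demand, then so
  does a pure discharge policy which leaves each store with at least as
  much energy at time~$T$.
\end{corollary}

\begin{proof}
  Put $v_i=\overline E_i-E_i(T)$, with $E_i(T)$ taken under the given
  policy.  Each nonempty $I_p$ ends at~$T$, so \eqref{eq:cross} applies
  and gives $e_d\le e_v$.  By Theorem~\ref{thm:main}, with initial
  energies~$v_i$, the demand can be fully served by pure discharge
  while drawing at most $v_i$ from each store~$i$.
\end{proof}

\section{Concluding remarks}
\label{sec:conc}

The proof of Theorem~\ref{thm:main} asks only one thing of the GGDDF
policy: that there be a cut such that the stores below it always serve
all they can, while those above it finish empty.  When the minimum is
finite, \eqref{eq:balance} shows that the optimal policies are exactly
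those which behave in this way, at almost all times, for the cut
$p=p_k$.  The position of the cut depends on the whole demand process,
and the merit of the GGDDF policy is that it need not know this
position in advance.

When periods of surplus allow the stores to be refilled, the energy
above a cut is no longer fixed at the outset and the order of the
discharge-durations need not be preserved.  The present argument does
not address that more general problem.

\end{document}
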